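# The Price of Revealing Only the Mean Under Heterogeneous Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy (LDP) limits what a server learns about each user, but not what it learns about the population. We ask what it costs to estimate the mean of a distribution on the $d$-dimensional unit ball through a transcript that reveals nothing else about that distribution. Let user $i$ have budget $\varepsilon_i\in(0,\infty]$, and let $S=\sum_i\tanh^2(\varepsilon_i/2)$. Suppose that populations with equal means must produce transcripts within total variation distance $\delta$. For all $\beta,\delta\le 1/100$, we show that the optimal squared error at confidence $1-\beta$ is
$$\Theta\Big(\min\Big\{1,\ \min\{d,\log(e+S/\delta)\}\cdot\frac{d+\log(1/\beta)}{S}\Big\}\Big).$$
One round suffices, and the lower bound covers fully interactive protocols. For $\varepsilon_i\le1$ and leakage measured in KL divergence, we determine the entire trade-off and the leading constant of the minimax risk. In particular, every accurate high-dimensional protocol that attains the usual LDP rate leaks more than the mean, at the largest rate that privacy permits.

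## 1 Introduction

People who contribute data usually agree to a stated purpose, such as computing an average. Local differential privacy hides their individual values, but it does not hold the server to that purpose. A server that stores many noisy reports may later mine them for clusters, minority groups, or other features of the population.

Aliakbarpour, Fallah, Roy and Stevens [1] study mean estimation under user-specific budgets $\varepsilon_i\le1$. On the unit ball they achieve squared error $O\big((d+\log(1/\beta))/\sum_i\varepsilon_i^2\big)$ with probability $1-\beta$. Their central point is that $d$ and $\log(1/\beta)$ add rather than multiply. Two of their algorithms behave very differently with respect to purpose:

1. *Randomized response reveals only the mean.* This stays true on $[-1,1]$ after unbiased rounding to a sign. The law of a report is then affine in the input, so populations with equal means produce identically distributed reports.

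2. *The hemisphere mechanism reveals much more.* Their multi-dimensional algorithm uses the randomizer of [2]. Its normalized output has density $1+s_i\|x\|\operatorname{sign}\langle x,y\rangle$ on the sphere, where $s_i=\tanh(\varepsilon_i/2)$. Let $P$ be uniform on three unit vectors that sum to zero, and let $P'$ be uniform on their negatives. Both have mean zero. Yet the report densities are $1\pm s_i\chi(y)/3$ for an odd, sign-valued function $\chi$. By Hoeffding's inequality, the sign of $\sum_is_i\chi(Y_i)$ identifies the population with error probability at most $\exp(-\sum_is_i^2/18)$.

Is this leakage an accident of one mechanism, or is it the price of the optimal rate? We show that it is the price, and we determine the cost of removing any amount of it.

### 1.1 Problem Formulation

Users hold i.i.d. points $X_1,\dots,X_n$ from a distribution $P$ on the unit ball of $\mathbb R^d$, with mean $\theta(P)$. For a ball of radius $r$, all squared errors scale by $r^2$. The budgets $\varepsilon_i\in(0,\infty]$ are known, and we write
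$$s_i=\tanh(\varepsilon_i/2),\qquad S=\sum_i s_i^2\asymp\sum_i\min\{\varepsilon_i^2,1\}.$$

Users may speak repeatedly, in an adaptive order, using public and private coins. The server sees the transcript $T$, which consists of the public coins and all messages. Grouping the conditional densities of the messages by speaker gives the standard product form [3, 4], which we take as the definition.

**Definition 1 (Protocol).** An $\boldsymbol\varepsilon$-LDP protocol is a Markov kernel from $(x_1,\dots,x_n)$ to $T$ with density $\prod_iq_i(T,x_i)$ with respect to a fixed measure. The functions $q_i\ge0$ are measurable, and $q_i(T,x)\le e^{\varepsilon_i}q_i(T,x')$ for all $T,x,x'$ whenever $\varepsilon_i<\infty$.

We suppress $T$ and write $q_i(x)$. For every budget, including $\varepsilon_i=\infty$, privacy reads
$$|q_i(x)-q_i(x')|\le s_i\,\big(q_i(x)+q_i(x')\big).\tag{1}$$
Let $M_P$ be the law of $T$ under $P^{\otimes n}$. Its density is $\prod_iPq_i$, where $Pq_i=\int q_i\,dP$.

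**Definition 2 (Leakage beyond the mean).** The *TV leakage* of a protocol is the supremum of $\mathrm{TV}(M_P,M_{P'})$ over all $P,P'$ with $\theta(P)=\theta(P')$. The *KL leakage* is the same supremum of $\mathrm{KL}(M_P\|M_{P'})$.

If the TV leakage is $\delta$, the server's whole view can be simulated to within $\delta$ from $\theta(P)$ alone: run the protocol with every input equal to $\theta(P)$.

### 1.2 Our Contributions

Our rates are governed by the factor
$$K(z)=\min\{d,\ \log(e+S/z)\},\qquad K(0)=d.$$

**Negligible Leakage.** Our main result covers every budget profile.

**Theorem** (Informal version of Theorems 1 and 2). *For $\beta,\delta\le1/100$, the best squared error achievable with probability $1-\beta$ and TV leakage at most $\delta$ is*
$$\Theta\Big(\min\Big\{1,\ K(\delta)\,\frac{d+\log(1/\beta)}{S}\Big\}\Big).$$

At $\delta=0$ the rate is $(d^2+d\log(1/\beta))/S$, so the product that [1] eliminates returns. At $\delta=1/100$ the overhead is $\min\{d,\log(e+S)\}$, which grows with the population. Moreover, users who waive privacy are worth no more, up to a constant, than users with $\varepsilon_i=1$. Thus the requirement to reveal only the mean already forces the rate of a locally private protocol.

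**The Full Trade-Off.** KL divergence also measures large amounts of leakage.

**Theorem** (Informal version of Theorems 1, 3 and 5). *Let $\varepsilon_i\le1$. For every bound $\Lambda\ge0$ on the KL leakage, the rate above holds with $K(\Lambda)$ in place of $K(\delta)$. If $d\to\infty$, $\Lambda/S\to0$ and the following expression tends to zero, then the minimax mean squared error is*
$$(1+o(1))\,\frac{d^2}{S}\Big(1-(\Lambda/S)^{2/d}\Big).$$

When $\log(S/\Lambda)=o(d)$, this is asymptotic to $2d\log(S/\Lambda)/S$. The rate of [1] is the endpoint $\Lambda\asymp S$ of the trade-off.

### 1.3 Minimax Quantiles

As in [1], we use the minimax quantiles of [5]. Call a protocol with an estimator $\hat\theta(T)$ *$(\xi,\beta)$-accurate* if $M_P(\|\hat\theta-\theta(P)\|\le\xi)\ge1-\beta$ for all $P$.

**Definition 3.** $\mathcal M_{\rm TV}(\beta,\delta)$ is the infimum of $\xi^2$ over $(\xi,\beta)$-accurate $\boldsymbol\varepsilon$-LDP protocols with TV leakage at most $\delta$. We define $\mathcal M_{\rm KL}(\beta,\Lambda)$ likewise. The minimax risk $\mathcal R(\Lambda)$ is the infimum of $\sup_P\mathbb E\|\hat\theta-\theta(P)\|^2$ under KL leakage at most $\Lambda$.

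### 1.4 Notation

We write $L=\log(1/\beta)$ and use $c,C$ for positive universal constants. The point mass at $x$ is $\Delta_x$, and $\mathbb E_P$ is expectation over $T\sim M_P$. The uniform distribution on the unit sphere of $\mathbb R^d$ is $\sigma$, and $W=W_d$ is one coordinate of a draw from $\sigma$. We set
$$\rho(\tau)=\mathbb E(|W|-\tau)_+^2.$$
The even and odd parts of a function $r$ are $r^{\rm e}$ and $r^{\rm o}$. The Bhattacharyya coefficient is $\mathrm{BC}(M,M')=\int\sqrt{dM\,dM'}$.

### 1.5 Related Works

Locally private mean estimation is well understood when leakage is unconstrained. The rates are due to [2], with fully interactive lower bounds in [4] and optimal unbiased randomizers in [6]. Heterogeneous high-probability bounds appear in [1], and [7] gives related tail-risk lower bounds in one dimension. None of these works restricts what else the server learns about $P$.

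Stadler et al. [8] formalize the principle of revealing nothing beyond the task, for attributes of a single record. Distribution privacy [9] and summary statistic privacy [10] protect properties of a distribution. Definition 2 is in their spirit, with everything except the mean declared secret.

The closest definition comes from quantum foundations. Preparation noncontextuality asks that ensembles with the same average state have the same hidden-variable law, and it limits classical encodings of information [11]. Marvian [12] measures its violation by the single-sample form of our TV leakage, and proves a positive constant lower bound for a qubit. These works do not consider estimation from many users. To our knowledge, the minimax cost of Definition 2 has not been studied.

Our mechanism is close to known ones. Random rotation followed by clipping appears in [13], where it loses a logarithmic factor that Kashin representations remove. Linearizing a sign by dithering is used in [14]. Our lower bounds show that such a logarithm cannot be removed without leaking. They use the product structure of transcripts [3], the methods of Le Cam and Assouad, and the van Trees inequality [15], which was applied to interactive LDP in [16]. The new ingredients are Lemmas B.1 and C.1, which turn a bound on leakage *beyond* the mean into a bound on information *about* the mean.

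## 2 Mean Estimation with Negligible Leakage

### 2.1 Upper Bounds

We replace the jump at the equator of the hemisphere mechanism by a linear ramp of half-width $\tau\in(0,1]$. Let $f_x(u)$ be the number $\langle x,u\rangle/\tau$ clipped to $[-\|x\|,\|x\|]$, and let $m=\mathbb E\min\{W^2/\tau,|W|\}$.

> **Algorithm 1: Ramp Mechanism for Heterogeneous LDP**
>
> **Require:** User $i$ holds $X_i$ and $\varepsilon_i$. The parameter $\tau$ is public.
>
> 1. Each user $i$ draws $U_i\sim\sigma$.
> 2. User $i$ draws $B_i\in\{\pm1\}$ with $\Pr[B_i=1]=\frac12\big(1+s_if_{X_i}(U_i)\big)$.
> 3. User $i$ sends $Y_i=B_iU_i$.
> 4. The server outputs $\hat\theta=\frac1{mS}\sum_is_iY_i$.

The limit $\tau\to0$ is the hemisphere mechanism, and $\tau=1$ gives an affine mechanism. If the $U_i$ are public, each user need only send the bit $B_i$. This changes neither privacy nor leakage, because $B_i$ is independent of $(X_i,Y_i)$.

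**Theorem 1.** *Let $\varepsilon_i\le1$ for all $i$, let $\Lambda\ge0$, and set*
$$\kappa=d\big(1-(\Lambda/S)^{2/d}\big),\qquad\tau^2=\min\{1,\max\{16,\kappa\}/d\}.$$
*Algorithm 1 is $\boldsymbol\varepsilon$-LDP and has KL leakage at most $\Lambda$. For every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\|\hat\theta-\theta(P)\|^2\le C\,K(\Lambda)\,(d+L)/S.$$
*Consequently, for arbitrary budgets in $(0,\infty]$ and all $\delta\in[0,1]$,*
$$\mathcal M_{\rm TV}(\beta,\delta)\le C\min\{1,\ K(\delta)(d+L)/S\}.$$

### 2.2 Lower Bounds

**Theorem 2.** *Let $\varepsilon_i\in(0,\infty]$, $0<\beta\le1/100$ and $0\le\delta\le1/100$. Then*
$$\mathcal M_{\rm TV}(\beta,\delta)\ge c\min\{1,\ K(\delta)(d+L)/S\}.$$

*Proof Sketch.* Restrict the inputs to a net of a sphere in a subspace of dimension $k\asymp K(\delta)$. Small leakage forces the functions $q_i$ to be nearly affine on the net, with total squared error $e^{O(k)}\delta=O(S/k)$. An affine function satisfying (1) has slope $O(s_i)$, even if $\varepsilon_i=\infty$. That slope is shared among $k$ orthogonal directions, so a typical direction receives information only $O(S/k)$. A two-point test then gives the confidence term, and a version of Assouad's method with a random direction gives the dimension term. The full proof is in Appendix B.2.

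## 3 The Full Trade-Off

In this section, $\varepsilon_i\le1$ for all $i$.

### 3.1 Lower Bounds

**Theorem 3.** *For all $\Lambda\ge0$ and $0<\beta\le1/100$,*
$$\mathcal M_{\rm KL}(\beta,\Lambda)\ge c_0\min\{1,\ K(\Lambda)(d+L)/S\},$$
*where $c_0>0$ is universal.*

*Proof Sketch.* Put one third of the population at a unit vector $v$. Spread the rest according to the harmonic measure with pole $-v/2$. This population has mean zero, but as $v$ varies it detects every spherical harmonic of $q_i$ of degree other than one. Leakage therefore controls the nonlinear part of $q_i$. A steep linear part would violate (1) on a spherical cap, and only the nonlinear part can repair that. The full proof is in Appendix C.

**Corollary 4.** *Let $\beta\le1/100$. Suppose a protocol is $(\xi,\beta)$-accurate with $\xi^2=A(d+L)/S<c_0$, and that $d>A/c_0$. Then its KL leakage is at least $e^{-A/c_0}S$.*

Indeed, if $\Lambda$ is its leakage, Theorem 3 gives $K(\Lambda)\le A/c_0<d$, so $\log(S/\Lambda)\le A/c_0$. For comparison, privacy alone gives $\mathrm{KL}(M_P\|M_{P'})\le16S$ for *all* $P,P'$ (Appendix C.1). So, up to a constant, a rate-optimal protocol separates some equal-mean pair as well as any private protocol can separate any pair.

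### 3.2 The Leading Constant

**Theorem 5.** *Let $\kappa$ be as in Theorem 1. Along any sequence of problems with $d\to\infty$, $\Lambda/S\to0$ and $d\kappa/S\to0$,*
$$\mathcal R(\Lambda)=(1+o(1))\,d\kappa/S.$$
*Algorithm 1 attains this risk.*

To first order, nothing is gained from interaction, from biased estimators, or from giving different users different ramps.

## 4 Conclusion

Revealing only the mean multiplies the optimal squared error by $\Theta(\min\{d,\log(e+S/\delta)\})$, in both the dimension term and the confidence term. Our lower bounds concern a server that sees every message, so they do not apply to secure aggregation. We leave open the cost on other domains, the leading constant of the quantile, and the regime in which budgets and leakage are both large.

## A Background Results

### A.1 Spheres and Subgaussian Vectors

**Fact A.1** ([17, Sections 2.6, 3.4 and 4.2]). The unit sphere of $\mathbb R^k$ has a $\frac12$-net of size at most $5^k$. Also, $\|W_d\|_{\psi_2}\le C/\sqrt d$. Let $Z_i\in\mathbb R^d$ be independent with $\|\langle Z_i,w\rangle\|_{\psi_2}\le\nu_i$ for all unit $w$. Then, by a union bound over the net, with probability at least $1-\beta$,
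$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|^2\le C(d+L)\sum_i\nu_i^2.$$

**Lemma A.2.** *For $h\ge0$ we have $\Pr[|W_d|\le h]\le h\sqrt d$. For $0<\tau\le a\le1$,*
$$(1-\tau/a)^2(1-a^2)^{d/2}\le d\,\rho(\tau)\le2(1-\tau^2)^{d/2}.$$

*Proof.* For $d=1$ we have $|W|=1$, and all claims are immediate. For $d=2$, the first claim is $\frac2\pi\arcsin h\le h\sqrt2$. For $d\ge3$, the density of $|W|$ is $(d-1)\,\mathbb E|W|\,(1-u^2)^{(d-3)/2}\le\sqrt d$.

Let $d\ge2$. The law of $W^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, and its size-biased version is $\mathrm{Beta}(\frac32,\frac{d-1}2)$. The law $\mathrm{Beta}(1,\frac{d-1}2)$ has tail $(1-x)^{(d-1)/2}$ and lies between them in stochastic order. Hence
$$\rho(\tau)\le\mathbb E(W^2-\tau^2)_+\le\int_{\tau^2}^1(1-x)^{(d-1)/2}dx\le\tfrac2d(1-\tau^2)^{d/2},$$
$$\rho(\tau)\ge(1-\tau/a)^2\,\mathbb E\big[W^2;|W|\ge a\big]\ge\tfrac1d(1-\tau/a)^2(1-a^2)^{d/2}.\qquad\square$$

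### A.2 Lower Bound Techniques

We use the standard inequalities $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$ and $\mathrm{BC}\ge e^{-\mathrm{KL}/2}$.

**Fact A.3** (Le Cam). If a protocol is $(\xi,\beta)$-accurate, $\beta\le1/100$ and $\|\theta(P)-\theta(P')\|>2\xi$, then $\mathrm{BC}(M_P,M_{P'})\le2\sqrt\beta<0.64\,\beta^{1/4}$.

This follows from Cauchy–Schwarz on the event $\|\hat\theta-\theta(P)\|\le\xi$ and on its complement.

**Fact A.4.** Let $P^\pm$ be finitely supported with midpoint $\bar P$, and let $a_i=(P^+q_i-P^-q_i)/(P^+q_i+P^-q_i)$. Since $P^+q_i\cdot P^-q_i=(\bar Pq_i)^2(1-a_i^2)$,
$$\mathrm{BC}(M_{P^+},M_{P^-})=\mathbb E_{\bar P}\prod_i\sqrt{1-a_i^2}.$$

**Fact A.5.** Let $K=K(z)$. If $z>S$, then $K<2$. If $z\le S$, then $ze^K\le4S$, and so $ze^{K/2}\le4S/K$.

## B Missing Proofs from Section 2

### B.1 Proof of Theorem 1

**Privacy.** Since $f_x$ is odd, the density of $Y_i$ given $X_i=x$ is $1+s_if_x$ with respect to $\sigma$. It lies in $[1-s_i,1+s_i]$, and $(1+s_i)/(1-s_i)=e^{\varepsilon_i}$.

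**Leakage.** Each $f_x$ is within $\sqrt{\rho(\tau)}/\tau$ of $\langle x,\cdot\rangle/\tau$ in $L_2(\sigma)$. Write $f_P=\int f_x\,dP(x)$. If $P$ and $P'$ have equal means, it follows that $\|f_P-f_{P'}\|_{L_2}^2\le4\rho(\tau)/\tau^2$. Using $\mathrm{KL}\le\chi^2$ for each user, $s_i\le\frac12$, and Lemma A.2,
$$\mathrm{KL}(M_P\|M_{P'})\le\sum_i\frac{s_i^2}{1-s_i}\cdot\frac{4\rho(\tau)}{\tau^2}\le\frac{16S}{d\tau^2}(1-\tau^2)^{d/2}.$$
This is zero if $\tau=1$. Otherwise $d\tau^2\ge16$ and $1-\tau^2\le(\Lambda/S)^{2/d}$, so it is at most $\Lambda$.

**Accuracy.** Rotational symmetry gives $\mathbb E[Y_i\mid X_i]=s_imX_i$, so $\hat\theta$ is unbiased. By Cauchy–Schwarz,
$$m\ge\mathbb E\frac{W^2}{\tau+|W|}\ge\frac{(\mathbb EW^2)^2}{\tau\,\mathbb EW^2+\mathbb E|W|^3}.$$
Here $\mathbb EW^2=1/d$ and $\mathbb E|W|^3\le(\mathbb EW^2\,\mathbb EW^4)^{1/2}\le\sqrt3\,d^{-3/2}$. Therefore
$$\frac1{dm^2}\le\big(\tau\sqrt d+\sqrt3\big)^2.\tag{2}$$
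The right side is at most $CK(\Lambda)$, because $\kappa\le\min\{d,2\log(S/\Lambda)\}$.

For unit $w$, the variable $|\langle Y_i,w\rangle|=|\langle U_i,w\rangle|$ has the law of $|W|$. Fact A.1 with $Z_i=s_iY_i/(mS)$ gives $\|\hat\theta-\theta\|^2\le C(d+L)/(dm^2S)$ with probability at least $1-\beta$. With (2), this is the stated bound.

**Arbitrary budgets.** The silent protocol with output $0$ has no leakage and error at most $1$. We may therefore assume $S\ge1$. Run Algorithm 1 with budgets $\min\{\varepsilon_i,1\}$, which lowers $S$ by a factor of at most $5$, and with $\Lambda=\delta^2$. Pinsker's inequality bounds the TV leakage by $\delta$, and $K(\delta^2)\le2K(\delta)$. $\square$

### B.2 Proof of Theorem 2

Fix a protocol with TV leakage at most $\delta\le1/100$, and let $K=K(\delta)$. For $\|\theta\|\le\frac12$, a unit vector $v$ and $0\le h\le\frac14$, let $P_v^\pm$ be the distributions on $\{\theta+v/2,\theta-v/2\}$ with means $\theta\pm hv$.

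**Lemma B.1.** *There is a universal $C_0$ such that, for all such $\theta$ and $h$,*
$$\mathbb E_{v\sim\sigma}\,\mathrm{BC}\big(M_{P_v^+},M_{P_v^-}\big)\ge0.94\exp(-C_0h^2S/K).$$

*Proof.* With the convention $0/0=0$, define
$$\alpha_i(v)=\frac{q_i(\theta+v/2)-q_i(\theta-v/2)}{q_i(\theta+v/2)+q_i(\theta-v/2)},\qquad A(v)=\sum_i\alpha_i(v)^2.$$
By (1), $|\alpha_i|\le s_i\le1$. Let $\bar P_v$ be the midpoint of $P_v^\pm$. Fact A.4 applies with $a_i=2h\alpha_i(v)$, and $\sqrt{1-x}\ge e^{-x}$ on $[0,\frac12]$. Thus
$$\mathrm{BC}\big(M_{P_v^+},M_{P_v^-}\big)\ge\mathbb E_{\bar P_v}\exp\big(-4h^2A(v)\big).\tag{3}$$
If $\delta>S$, then $A(v)\le S\le2S/K$ and we are done. Assume $\delta\le S$.

*A finite subproblem.* Let $k=\lceil K/20\rceil\le d$, and fix orthonormal vectors $e_1,\dots,e_k$. Let $V$ be a symmetric $\frac12$-net of the unit sphere of their span that contains every $e_j$. We can take $N=|V|\le2(5^k+k)\le12^k$. Let $P_0$ be uniform on $\theta+V/2$, so that its mean is $\theta$.

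Under $M_{P_0}$, all $P_0q_i$ are almost surely positive. Rescale $q_i$ so that $P_0q_i=1$, which leaves $\alpha_i$ unchanged. Give $V$ the uniform probability measure, and let $H\subset L_2(V)$ be the orthogonal complement of the affine functions. Write
$$q_i(\theta+v/2)=1+\langle b_i,v\rangle+r_i(v),\qquad b_i\in\operatorname{span}V,\quad r_i\in H,$$
and put $\Gamma=\sum_i\|r_i\|_\infty^2$.

*Leakage bounds the residuals.* If $H=\{0\}$, then $\Gamma=0$. Otherwise take $g\in H$ with $\|g\|_{L_2}^2=1/N$, so that $\|g\|_\infty\le1$. Identifying $v$ with $\theta+v/2$, both $(1\pm g)P_0$ are probability distributions with mean $\theta$. Fact A.4, now with $a_i=\langle r_i,g\rangle$, gives
$$\delta\ge\mathbb E_{P_0}\big[1-e^{-Q(g)/2}\big],\qquad Q(g)=\sum_i\langle r_i,g\rangle^2.\tag{4}$$

For each transcript, the quadratic form $Q$ has trace $\sum_i\|r_i\|_{L_2}^2\ge\Gamma/N$. Since $\dim H\le N$, it has a unit eigenvector $w$ with eigenvalue at least $\Gamma/N^2$. Draw $g$ uniformly from the sphere $\|g\|^2_{L_2}=1/N$ of $H$. By Lemma A.2, with probability at least $\frac12$ we have $\langle g,w\rangle^2\ge1/(4N^2)$, and then $Q(g)\ge\Gamma/(4N^4)$. Averaging (4) over $g$ yields
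$$\mathbb E_{P_0}\big[1-e^{-\Gamma/(8N^4)}\big]\le2\delta.$$
If $\delta=0$, then $\Gamma=0$ almost surely. Otherwise, Markov's inequality gives
$$M_{P_0}\big(\Gamma>800N^4\delta\big)\le\frac{2\delta}{1-e^{-100\delta}}\le0.032.$$
Now $N^4\le12^{4+K/5}\le12^4e^{K/2}$. By Fact A.5, $\Gamma\le CS/K$ with probability at least $0.968$ under $M_{P_0}$.

*Privacy bounds the slopes.* For $v\in V$, we have $\alpha_i(v)(1+r_i^{\rm e}(v))=\langle b_i,v\rangle+r_i^{\rm o}(v)$. Hence
$$|\alpha_i(v)-\langle b_i,v\rangle|\le|r_i^{\rm o}(v)|+|r_i^{\rm e}(v)|\le\|r_i\|_\infty.$$
Since $V$ is a $\frac12$-net, $\|b_i\|\le2\max_{v\in V}|\langle b_i,v\rangle|\le2s_i+2\|r_i\|_\infty$. It follows that
$$\frac1k\sum_{j=1}^kA(e_j)\le\sum_i\Big(\frac{2\|b_i\|^2}{k}+2\|r_i\|_\infty^2\Big)\le\frac{16S}k+18\,\Gamma.$$

*Combining the bounds.* With $M_{P_0}$-probability at least $0.968$, the last quantity is at most $C_1S/K$ for a universal $C_1$. On that event, $A(e_j)\le100C_1S/K$ for at least 99% of the indices $j$. Each $\bar P_{e_j}$ has the same mean as $P_0$, so
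$$\frac1k\sum_jM_{\bar P_{e_j}}\big(A(e_j)\le100C_1S/K\big)\ge0.968\cdot0.99-\delta\ge0.94.$$
By (3), the Bhattacharyya coefficient averaged over $v\in\{e_1,\dots,e_k\}$ is at least $0.94\exp(-400C_1h^2S/K)$. This holds for every orthonormal frame. Averaging over a uniformly random frame proves the lemma. $\square$

Now suppose that the protocol is $(\xi,\beta)$-accurate.

**The confidence term.** Take $\theta=0$ and $h^2=\min\{\frac1{16},KL/(4C_0S)\}$. By Lemma B.1, some $v$ has $\mathrm{BC}\ge0.94\,\beta^{1/4}$. Fact A.3 then gives $\xi\ge h$, so $\xi^2\ge c\min\{1,KL/S\}$.

**The dimension term.** Take $h^2=\frac1{100}\min\{\frac1{d+2},K/(C_0S)\}$, and write $D_x=M_{\Delta_x}$. Lemma B.1 gives $\mathbb E_v\mathrm{BC}\ge0.93$. The law $D_{\theta\pm hv}$ is within $\delta$ of $M_{P_v^\pm}$. By Jensen's inequality, for every $\|\theta\|\le\frac12$,
$$\mathbb E_v\,\mathrm{TV}(D_{\theta+hv},D_{\theta-hv})\le\sqrt{1-0.93^2}+2\delta\le0.39.$$

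Let $p(x,v)=D_x\big(|\langle\hat\theta-x,v\rangle|\ge h\big)$. The two events $|\langle\hat\theta-(\theta\pm hv),v\rangle|<h$ are disjoint, so
$$\mathbb E_v\big[p(\theta+hv,v)+p(\theta-hv,v)\big]\ge0.61.\tag{5}$$
For each fixed $x$, accuracy and Markov's inequality over $v$ give
$$\mathbb E_v\,p(x,v)\le\beta+\xi^2/(dh^2).\tag{6}$$

Let $\theta$ be uniform on the ball of radius $\frac12$. For fixed $v$, the total variation distance between the laws of $\theta$ and $\theta\pm hv$ is $\Pr[|\langle\theta,v\rangle|\le h/2]$. The variable $2\langle\theta,v\rangle$ has the law of $W_{d+2}$, so by Lemma A.2 this distance is at most $h\sqrt{d+2}\le0.1$. Averaging (5) over $\theta$ and applying (6),
$$0.61\le2\big(0.1+\beta+\xi^2/(dh^2)\big).$$
Therefore $\xi^2\ge0.19\,dh^2\ge c\min\{1,Kd/S\}$. The larger of the two bounds on $\xi^2$ proves the theorem. $\square$

## C Missing Proofs from Section 3

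### C.1 Information Bounds

Fix a protocol with $\varepsilon_i\le1$ and KL leakage at most $\Lambda$. If some $q_i$ vanishes at a point, it vanishes identically, and we discard such transcripts. Given a base distribution $P$, rescale so that $Pq_i=1$. Then $q_i\in[e^{-\varepsilon_i},e^{\varepsilon_i}]$, and in particular $|q_i-1|\le4s_i$.

With this scaling, $q_i(x)$ is the likelihood ratio, relative to $M_P$, of the transcript law in which user $i$'s input is fixed to $x$. Similarly, $q_i(x)q_j(x')$ corresponds to fixing two inputs. Hence
$$\mathbb E_P\,q_i(x)=1,\qquad\mathbb E_P[q_i(x)q_j(x')]=1\quad(i\ne j).\tag{7}$$
It follows that $\mathrm{KL}(M_P\|M_{P'})=\mathbb E_P\sum_i(P'q_i-1-\log P'q_i)$. On $[1/e,e]$ we have $\frac15(u-1)^2\le u-1-\log u\le(u-1)^2$. So for every $P'$,
$$\tfrac15\,\mathbb E_P\sum_i(P'q_i-1)^2\le\mathrm{KL}(M_P\|M_{P'})\le\mathbb E_P\sum_i(P'q_i-1)^2\le16S.\tag{8}$$

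Define
$$I=\min\Big\{16S,\ \inf_{0<\tau<1}\Big(\frac S{d\tau^2}+\frac{240\Lambda}{d\rho(\tau)}\Big)\Big\}.$$

**Lemma C.1.** *For every base distribution $P$ with mean $\theta$, and every $0\le\ell\le1-\|\theta\|$,*
$$\mathbb E_P\sum_i\int\big(q_i(\theta+\ell u)-1\big)^2d\sigma(u)\le I.$$

*Proof.* The bound $16S$ is immediate. Write $q_i(\theta+\ell u)-1=\langle b_i,u\rangle+r_i(u)$, where $r_i$ is orthogonal in $L_2(\sigma)$ to the linear functions.

For unit $v$, let $\omega_v$ be the harmonic measure on the unit sphere with pole $-v/2$. A spherical harmonic $Y$ of degree $j$ satisfies $\int Y\,d\omega_v=(-\frac12)^jY(v)$. Let $P_v$ be the image of $\frac13\Delta_v+\frac23\omega_v$ under $u\mapsto\theta+\ell u$. Its mean is $\theta$.

The function $v\mapsto P_vq_i-1$ is obtained from $u\mapsto q_i(\theta+\ell u)-1$ by multiplying the degree-$j$ component by $\frac13+\frac23(-\frac12)^j$. This multiplier is at least $\frac14$ for all $j\ne1$. Hence $\int(P_vq_i-1)^2d\sigma(v)\ge\|r_i\|_{L_2}^2/16$, and (8) gives
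$$\mathbb E_P\sum_i\|r_i\|_{L_2}^2\le80\Lambda.\tag{9}$$

By (1), $|\langle b_i,u\rangle+r_i^{\rm o}(u)|\le s_i(1+r_i^{\rm e}(u))$. Therefore
$$\int\big(|\langle b_i,u\rangle|-s_i\big)_+^2\,d\sigma\le\int\big(|r_i^{\rm o}|+|r_i^{\rm e}|\big)^2d\sigma\le2\|r_i\|_{L_2}^2.$$
If $\|b_i\|\ge s_i/\tau$, the left side is at least $\|b_i\|^2\rho(\tau)$. So in all cases $\|b_i\|^2\le s_i^2/\tau^2+2\|r_i\|_{L_2}^2/\rho(\tau)$. Since $d\rho(\tau)\le1$, the $i$th integral in the statement satisfies
$$\frac{\|b_i\|^2}d+\|r_i\|_{L_2}^2\le\frac{s_i^2}{d\tau^2}+\frac{3\|r_i\|_{L_2}^2}{d\rho(\tau)}.$$
Summing over $i$ and applying (9) finishes the proof. $\square$

Let $p=2+\sqrt d$ and $J=\frac p{p-1}(d+2p)$. Then $J\le10.5\,d$, and $J/d\to1$ as $d\to\infty$.

**Lemma C.2.** *For every $\eta\in(0,1)$, there is a prior on distributions with $\|\theta(P)\|\le\eta$ under which every estimator satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{J}\Big(\frac I{(1-\eta)^2}+\frac d{\eta^2}\Big)^{-1}.$$

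*Proof.* Let $G_0,\dots,G_n$ be i.i.d. with density $\mu(w)\propto(1-\|w\|^2)_+^p$. Since $\|G_0\|^2\sim\mathrm{Beta}(d/2,p+1)$,
$$\mathbb E\|\nabla\log\mu(G_0)\|^2=4p^2\,\frac{\mathrm B(d/2+1,p-1)}{\mathrm B(d/2,p+1)}=dJ.$$
By symmetry, this score has mean zero and covariance $J$ times the identity.

Set $\theta=\eta G_0$ and $X_i=\theta+(1-\eta)G_i$, and let $P_\theta$ be the law of $X_i$ given $\theta$. Let $Z_0$ be the gradient of the log prior density at $\theta$. Let $Z_i$ be the gradient in $\theta$ of the log density of $P_\theta$ at $X_i$. Projecting onto the unit ball, we may assume that $\hat\theta$ is bounded.

The joint density of $(\theta,X_{1:n})$ is $C^1$ with compact support, and $T$ depends on $\theta$ only through $X_{1:n}$. Integration by parts in $\theta$ gives
$$d=\mathbb E\Big\langle\hat\theta-\theta,\ Z_0+\sum_i\zeta_i\Big\rangle,\qquad\zeta_i=\mathbb E[Z_i\mid\theta,T]=\int Z_i\,(q_i-1)\,dP_\theta,$$
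where $q_i$ is scaled with base $P_\theta$. By (7), the $\zeta_i$ are centered and mutually orthogonal given $\theta$. By Bessel's inequality,
$$\|\zeta_i\|^2\le\frac J{(1-\eta)^2}\int(q_i-1)^2\,dP_\theta.$$
The distribution $P_\theta$ is a mixture of uniform distributions on spheres centered at $\theta$, of radii at most $1-\eta\le1-\|\theta\|$. Lemma C.1 therefore gives
$$\mathbb E\Big\|Z_0+\sum_i\zeta_i\Big\|^2\le\frac{dJ}{\eta^2}+\frac{JI}{(1-\eta)^2}.$$
Cauchy–Schwarz completes the proof. $\square$

### C.2 Proof of Theorem 3

Let $K=K(\Lambda)$. We first show that $I\le CS/K$. If $\Lambda>S$, then $I\le16S\le32S/K$. Otherwise take $a^2=K/(2d)\le\frac12$ and $\tau=a/2$. Lemma A.2 gives $d\rho(\tau)\ge\frac14e^{-K/2}$, so Fact A.5 yields
$$I\le8S/K+960\Lambda e^{K/2}\le CS/K.$$
Suppose now that the protocol is $(\xi,\beta)$-accurate.

**The confidence term.** Use the base distribution $\sigma$. Let $t^2=\min\{1,L/(2I)\}$ and $P'_v=(1-t)\sigma+t\Delta_v$, which has mean $tv$. Then $P'_vq_i-1=t(q_i(v)-1)$. By (8) and Lemma C.1, some unit $v$ has $\mathrm{KL}(M_\sigma\|M_{P'_v})\le t^2I\le L/2$. The Bhattacharyya coefficient of this pair is at least $\beta^{1/4}$, so Fact A.3 gives $\xi\ge t/2$.

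**The dimension term.** Apply Lemma C.2 with $\eta^2=\frac14\min\{1,d/I\}$. Then $I/(1-\eta)^2\le4I\le d/\eta^2$, so the Bayes risk is at least $d\eta^2/(2J)\ge\eta^2/21$. The projection of $\hat\theta$ onto the ball of radius $\eta$ has Bayes risk at most $\xi^2+4\beta\eta^2$. Hence $\xi^2\ge(\frac1{21}-\frac1{25})\eta^2$.

Together these give $\xi^2\ge c\min\{1,(d+L)/I\}$, and the theorem follows. $\square$

### C.3 Proof of Theorem 5

Let $\lambda=\Lambda/S\to0$.

**Upper bound.** We have $\kappa\ge\frac12\min\{d,2\log(1/\lambda)\}\to\infty$. So eventually $d\tau^2=\kappa$ in Theorem 1. The estimator is unbiased and $\|Y_i\|=1$. By (2),
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac1{m^2S}\le\frac{d(\sqrt\kappa+\sqrt3)^2}S=(1+o(1))\frac{d\kappa}S.$$

**Lower bound.** Fix $\gamma\in(0,1)$, and take $a^2=\gamma\kappa/d$ and $\tau=\gamma a$ in the definition of $I$. The weighted AM–GM inequality gives
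$$1-a^2=(1-\gamma)+\gamma\lambda^{2/d}\ge\lambda^{2\gamma/d}.$$
By Lemma A.2, $d\rho(\tau)\ge(1-\gamma)^2\lambda^\gamma$, and so
$$I\le\frac S{\gamma^3\kappa}+\frac{240\,S\lambda^{1-\gamma}}{(1-\gamma)^2}.$$
This also holds when $\lambda=0$, since $\rho(\tau)>0$. The second term is $o(S/\kappa)$, because $\kappa\le2\log(1/\lambda)$.

For fixed $\eta$, the hypothesis $d\kappa/S\to0$ gives $d/\eta^2=o(S/\kappa)$. Lemma C.2 and $J/d\to1$ now yield
$$\liminf\frac{\mathcal R(\Lambda)}{d\kappa/S}\ge\gamma^3(1-\eta)^2.$$
Letting $\gamma\to1$ and $\eta\to0$ completes the proof. $\square$
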